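# The Price of Enforceable Exploration: Counterfeit Reports in Collaborative Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalty mechanisms for collaborative linear bandits aim to catch free-riders: agents whose design matrix fails to dominate the prescribed one. We ask what an agent can gain *without* free-riding. Such an agent can collect information when it is cheap, store it, and later produce reports with exactly the honest distribution. No penalty deters this.

We determine what it costs to remove the incentive. Consider M agents who are assigned a common action, in dimension d ≤ M, over T steps. Suppose the worst-case regret is ρ, with √(dT/M) ≤ ρ ≤ √T. Then the regret on constant-gap instances plus the gain from deviating is at best Θ̃(dT/(Mρ)). In particular, logarithmic regret cannot be enforced, and neither can low-switching LinUCB.

When action sets can react to the reports, an exact equilibrium requires linear regret. For fixed d, the least gain from deviating that is compatible with optimal regret is then Θ̃(√T/M^{3/2}). A quadratic exploration bonus and a quadratic peer score attain both rates against arbitrary deviations.

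## 1. Introduction

When M agents share a linear bandit, pooling their observations reduces each agent's regret by a factor of √M (Wang et al., 2019). Each agent would still prefer that the others do the exploring (Jung et al., 2020).

The paper *Collaborative Learning under Strategic Behavior* (Anonymous) addresses this conflict with money. Its protocol LsHon has all agents play the same optimistic action. Its Definition 1 calls an agent a free-rider if, at some communication event, his design matrix does not dominate the prescribed one in the semidefinite order. Its mechanism MonPen is built to give free-riders an infinite expected penalty.

However, this definition constrains how much an agent learns, and leaves open how much regret he pays for it. We therefore ask:

> **Research Question.** *Can an agent avoid the cost of exploration without ever being a free-rider? If so, which regret guarantees can any penalty enforce?*

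### 1.1. Our contributions

Call the largest gain from a unilateral deviation the *slack* of a mechanism.

**Counterfeiting.** Definition 1 marks the boundary of what a principal can detect.

**Theorem 1 (Informal, see Thm. 4 and Cor. 1).** *An agent whose design always dominates the prescribed one can reproduce the honest law of the reports, and no other agent can. Under every penalty rule, LsHon has slack Ω̃(√(T/M)).*

For fixed d, this slack is as large as LsHon's entire regret bound. The equilibrium argument for LsHon treats under-exploration and fixed shifts of the estimate, and does not cover this deviation.

**The price of enforcement.** Changing the algorithm helps, but only at a cost.

**Theorem 2 (Informal, see Thms. 5 and 7).** *Let √(dT/M) ≤ ρ ≤ √T. Among mechanisms that assign a common action and have regret Õ(ρ), the least possible sum of slack and constant-gap regret is Θ̃(dT/(Mρ)). At the optimal regret ρ = √(dT/M), this remains true when agents may be assigned different actions.*

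**Theorem 3 (Informal, see Thms. 6 and 7).** *If action sets may depend on past reports, zero slack forces regret linear in T. For fixed d, the least slack at regret Õ(√(T/M)) is Θ̃(√T/M^{3/2}).*

In contrast, logarithmic regret is attainable in exact equilibrium in the multi-armed model with verifiable arms and rewards (Barnea et al., 2026).

**Methods.** The lower bounds use only undetectable deviations. They therefore hold for unbounded penalties, even if the principal eventually learns the true parameter. The upper bound uses one potential function that accounts for false reports, missing information and stored information together.

## 2. Setting & Preliminaries

**Multi-agent linear bandit setting.** There are $M\ge2$ agents, a horizon $T\ge3d$, and an unknown $\theta\sim\mathcal N(0,I_d)$. An action $u=(x,c)$ has a feature $\|x\|_2\le1$ and a known cost $c\in[0,1]$. Its mean reward is
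$$r_\theta(u)=\langle\theta,x\rangle-c.$$
Playing it reveals $\langle\theta,x\rangle$ plus independent $\mathcal N(0,1)$ noise. Known costs amount to one extra, commonly known coordinate of the parameter. The *null* action is $\mathbf 0=(0,0)$.

The agents share action sets $\mathcal X_t$ with at most $K$ elements, where $K\ge2$. The environment is *fixed* if these sets are chosen in advance. It is *adaptive* if $\mathcal X_t$ is a function of the past transcript.

**Communication setup.** At step $t$:

1. The set $\mathcal X_t$ is revealed.
2. The principal publishes an assignment $u_{a,t}\in\mathcal X_t$ for each agent $a$.
3. Each agent privately plays some $u'_{a,t}\in\mathcal X_t$.
4. The agents simultaneously publish reports $\tilde y_{a,t}\in\mathbb R$.

The *transcript* consists of the action sets, assignments and reports. The principal knows $T$ and may randomize, but does not see future action sets. A mechanism is *lockstep* if all agents get the same assignment. LsHon is a lockstep protocol that uses reports only at its communication events.

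**Strategic agent.** An honest agent plays his assignment and reports his observation. A deviating agent may use any strategy with square-integrable reports, and may tailor it to the environment.

**Agent-principal contract.** Agent $a$ has utility $-R_a-P_a$. Here
$$R_a=\sum_t\Big(\max_{u\in\mathcal X_t}r_\theta(u)-r_\theta(u'_{a,t})\Big),$$
and $P_a$ is a penalty levied at the end. In the lower bounds, $P_a$ may be any function of $\theta$ and the transcript that has a finite mean under honest play.

**Performance measures.** Call an instance *easy* if, at every step, every suboptimal action has gap at least $1/2$. Under honest play, with suprema over fixed environments, define
$$R=\sup\frac1M\sum_a\mathbb E[R_a],\qquad G=\sup\frac1M\sum_a\mathbb E[R_a\mathbf 1\{\text{easy}\}].$$
The slack $\varepsilon$ is the supremum, over fixed environments, of the expected gain of one deviating agent when the others are honest. The slack $\varepsilon^{\rm ad}$ is the same supremum over adaptive environments. Thus $\varepsilon=0$ says that honesty is a Bayes-Nash equilibrium for every sequence of action sets.

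## 3. Algorithm and Protocol Sketch

Appendix D gives the full mechanism. Here we explain its form.

**Agent protocol.** Fix an agent, and let
$$E_t=\sum_{s<t}\big(x'_sx_s'^\top-x_sx_s^\top\big)$$
be his surplus of information over the assigned design. Write $\hat r_t$ for the publicly estimated reward. Suppose the assignment maximizes $\hat r_t(u)+x^\top\Lambda_tx$, where $\Lambda_1\succeq\dots\succeq\Lambda_{T+1}=0$. Summation by parts gives
$$\sum_t\big(\hat r_t(u'_t)-\hat r_t(u_t)\big)\le-\sum_t\operatorname{tr}\big((\Lambda_t-\Lambda_{t+1})E_{t+1}\big).$$
The right side is nonpositive for an agent who never free-rides. The matrix $\Lambda_t$ acts as a price of information that never rises.

The bonus $\beta\|x\|_{V^{-1}}$ of LsHon offers an arbitrarily high price per unit of information for short features. Our protocol QuadHon instead uses the bonus $p_t\|x\|^2_{V_t^{-1}}$, with $p_t$ decreasing.

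**Principal protocol.** Our mechanism PricePen scores each report against the peers' simultaneous reports, valuing information at nearly the same price. Stored information also improves an agent's own decisions. The steady decline of $p_t$ charges him for holding it.

## 4. Conclusion

A principal who may pay a high price for information later must already accept that price now. Otherwise agents collect it early and counterfeit later. Enforceable protocols must therefore explore even on easy instances, and we have determined by how much.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Collaborative learning under strategic behavior: Mechanisms for eliciting feedback in principal-agent bandit games. Manuscript.

Barnea, I., Schlisselberg, O., and Mansour, Y. Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145, 2026.

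Cai, Y., Daskalakis, C., and Papadimitriou, C. Optimum statistical estimation with strategic data sources. *COLT*, 2015.

Chen, Y., Zhu, X., and Kandasamy, K. Mechanism design for collaborative normal mean estimation. *NeurIPS*, 2023.

Hansen, O. H. and Torgersen, E. N. Comparison of linear normal experiments. *Annals of Statistics*, 2, 1974.

Hanson, R. Combinatorial information market design. *Information Systems Frontiers*, 5, 2003.

Hao, B. and Lattimore, T. Regret bounds for information-directed reinforcement learning. *NeurIPS*, 2022.

Holmström, B. Moral hazard in teams. *Bell Journal of Economics*, 13, 1982.

Jung, C., Kannan, S., and Lutz, N. Quantifying the burden of exploration and the unfairness of free riding. *SODA*, 2020.

Lattimore, T. and Szepesvári, C. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

Li, H. Contracting for experimentation with private findings. arXiv:2611.01037, 2026.

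Mansour, Y., Slivkins, A., and Syrgkanis, V. Bayesian incentive-compatible bandit exploration. *EC*, 2015.

Miller, N., Resnick, P., and Zeckhauser, R. Eliciting informative feedback: The peer-prediction method. *Management Science*, 51, 2005.

Renou, L. and Venel, X. Comparing experiments in discounted problems. arXiv:2405.16458, 2024.

Wang, Y., Hu, J., Chen, X., and Wang, L. Distributed bandit learning: Near-optimal regret with efficient communication. arXiv:1904.06309, 2019.

## A. Preliminaries

The notations Õ, Ω̃ and Θ̃ hide factors polylogarithmic in $M,T,K$. The notation $\gtrsim$ hides a universal constant.

| Notation | Description |
|---|---|
| $V_t$ | $I+\sum_{s<t}\sum_a x_{a,s}x_{a,s}^\top$, the assigned design |
| $\hat\theta_t$ | $V_t^{-1}\sum_{s<t}\sum_a x_{a,s}\tilde y_{a,s}$, the public estimate |
| $\hat r_t$, $\pi_t$ | $r_{\hat\theta_t}$ and $\mathcal N(\hat\theta_t,V_t^{-1})$ |
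| $x_t$, $x'_t$ | the deviating agent's assigned and played features |
| $\mathcal F_t$ | the transcript through the assignments of step $t$; $\mathcal F_{T+1}$ is the whole transcript |
| $\mathcal H_t$ | the deviating agent's information just after he chooses $u'_t$ |

## B. Technical Lemmas

These three facts are standard.

**Lemma 1.** *Under honest play, $\theta\mid\mathcal F_t\sim\pi_t$. If one agent deviates, his posterior given $\mathcal H_t$ is Gaussian with precision $U_t=V_t+E_t$. After his own observation at step $t$, it is Gaussian with precision $V_t+x_tx_t^\top+E_{t+1}$.*

*Proof.* Action sets, assignments and the agent's decisions depend on $\theta$ only through earlier observations. His likelihood is therefore the product of the Gaussian factors of his own observations and his peers' reports. □

**Lemma 2** (cf. Abbasi-Yadkori et al., 2011)**.** *In a lockstep protocol, let $q_t=\|x_t\|^2_{V_t^{-1}}$ and $N=d\log_2(1+MT)$. Call step $t$ large if $Mq_t>1$, and small otherwise. There are at most $N$ large steps, and $\sum_{\rm small}q_t\le N/M$.*

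*Proof.* We have $\sum_t\log_2(1+Mq_t)=\log_2\det V_{T+1}\le N$, and $z\le\log_2(1+z)$ on $[0,1]$. □

**Lemma 3.** *For $X\ge0$ and $\lambda>0$,*
$$\mathbb E_\pi X-\mathbb E_\nu X\le\lambda\,\mathrm{KL}(\nu\|\pi)+\mathbb E_\pi X^2/(2\lambda).$$

*Proof.* The Donsker–Varadhan inequality gives $-\mathbb E_\nu X\le\lambda\mathrm{KL}(\nu\|\pi)+\lambda\log\mathbb E_\pi e^{-X/\lambda}$. Now use $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and $\log z\le z-1$. □

## C. Related Work

**Strategic agents.** The closest works are the source paper (Anonymous) and Barnea et al. (2026). The latter preserve the regret of any symmetric multi-armed algorithm in equilibrium, including the logarithmic regret of UCB, by assuming verifiable arms and rewards. Theorem 5 rules out such a reduction when actions are hidden and action sets vary, even with money.

Chen et al. (2023) allow fabricated data in a static estimation problem. Mansour et al. (2015) incentivize short-lived agents by withholding information. Li (2026) studies contracts with concealable findings, in which later reports must be worth less. Our declining price plays a similar role.

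**Comparison of experiments.** The semidefinite order characterizes when one linear normal experiment can simulate another (Hansen & Torgersen, 1974). Theorem 4 is a sequential form of this classical fact, and serves as a tool for our main results. Renou & Venel (2024) compare experiments in dynamic decision problems.

**Stochastic linear bandits.** Lattimore & Szepesvári (2017) showed that optimism can prefer many weakly informative plays to a few informative ones. Our lower bound separates these two kinds of action in time, so that it applies to every online protocol. Adding a fixed multiple of information gain to the reward is the idea behind regularized information-directed sampling (Hao & Lattimore, 2022).

**Scoring rules.** PricePen draws on peer prediction (Miller et al., 2005), quadratic payments for statistical effort (Cai et al., 2015), the telescoping of market scoring rules (Hanson, 2003), and relative performance evaluation (Holmström, 1982).

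## D. Complete Description of Our Mechanism and Algorithm

Fix a parameter $\eta\in[\sqrt T,T]$. Set $\gamma=\eta/T$ and $w_0=2\eta+N$, with $N$ as in Lemma 2.

### D.1. Agent Protocol

**Algorithm 1 (QuadHon).** At step $t$:

1. Set $p_t=w_{t-1}+1/\gamma$.
2. Play the common assignment
$$u_t=(x_t,c_t)\in\arg\max_{(x,c)\in\mathcal X_t}\ \hat r_t(x,c)+p_t\|x\|^2_{V_t^{-1}}.\tag{1}$$
3. Report the observation.
4. Set $\gamma_t=1$ if the step is large, and $\gamma_t=\gamma$ otherwise. Set $w_t=w_{t-1}-\gamma_t$.

By Lemma 2, $w_t\ge\eta$. Since $1/\gamma\le\eta$, we also have $\eta\le p_t\le3\eta+N$.

### D.2. Principal Protocol

**Algorithm 2 (PricePen).** For each agent $a$:

1. Let $\bar y_t$ be the mean of the other agents' reports at step $t$, and let $z_t=\tilde y_{a,t}-\bar y_t$.
2. Compute
$$F_t=q_tz_t^2-2z_t\big(\bar y_t-\langle\hat\theta_t,x_t\rangle\big)-\frac{Mq_t+2}{M-1}.$$
3. Levy $P_a=\sum_tw_tF_t+S_a$.

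The settlement $S_a$ offsets the agent's interest in steering future assignments. It has two versions.

- **Fixed environments.** Take $S_a=\sum_t(\bar y_t-c_t)-\bar r$. Here $\bar r$ is an honest agent's expected total reward on the realized sequence of action sets, so it depends only on that sequence.
- **Adaptive environments.** Take $S_a=-\sum_t\mathbb E_{\pi_t}\Delta_t$, where $\Delta_t(\theta)=\max_{u\in\mathcal X_t}r_\theta(u)-r_\theta(u_t)$.

## E. Results and Discussion

Call a deviation *undetectable* if the pair ($\theta$, transcript) has the same law as under honest play. Such a deviation leaves every expected penalty unchanged.

**Theorem 4.**

1. *Suppose an agent chooses his actions as functions of the transcript, and $E_t\succeq0$ for all $t\le T+1$. Then some reporting rule makes his deviation undetectable.*
2. *Every undetectable deviation satisfies $E_t\succeq0$ for all $t$, almost surely.*

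**Theorem 5.** *Consider any mechanism, and let $\rho\ge\max\{R,\sqrt{dT/M}\}$.*

1. *If the mechanism is lockstep, then $\varepsilon+G+d\log T\gtrsim\dfrac{dT}{M\rho}$.*
2. *In general, $\varepsilon+\dfrac{M\rho^2}{dT}(G+d\log T)\gtrsim\dfrac{dT}{M\rho}$.*
3. *Suppose that, in every fixed environment, the expected regret of the first $t$ steps is at most $t/68$ whenever $t_0\le t\le T$. Then part 1 holds with $t_0$ in place of $G$.*

*Proof Sketch.* An early phase offers informative actions with a constant gap. If $G$ is small, the protocol mostly declines them. A late phase then forces it to collect the same information at a much higher price per unit. An agent collects it early and counterfeits his late reports. □

Part 3 shows that a protocol cannot have both small slack and sublinear regret at all intermediate times.

**Corollary 1.** *Run LsHon with unit regularization, a constant switching parameter $c_1$, and a radius $\beta=\tilde O(\sqrt d)$ for which all confidence sets hold with probability $1-T^{-2}$. If $T\ge dM$, then under every penalty rule, $\varepsilon\ge\tilde\Omega(\sqrt{T/M})-\tilde O(d^2)$.*

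**Theorem 6.** *There is a universal constant $C$ such that, for every mechanism and every $g$ with $\max\{G+\log T,\sqrt T/M\}\le g\le T/(CM^2)$,*
$$\varepsilon^{\rm ad}\gtrsim\frac{T}{M^2g}.$$
*In particular, if $T\ge C^2M^2$ and $\varepsilon^{\rm ad}=0$, then $R\ge G\ge T/(CM^2)-\log T$.*

*Proof Sketch.* An agent secretly collects a little information. He uses it to break public ties between $x$ and $-x$, which have the same design. □

**Theorem 7.** *Under QuadHon,*
$$R=\tilde O\Big(\frac T\eta+\frac{d\eta}M+d^2\Big),\qquad G=\tilde O\Big(\frac{d\eta}M+d^2\Big).$$
*These bounds also hold in adaptive environments. PricePen has the following guarantees.*

1. *With the first settlement, an honest agent's expected penalty is zero, and*
$$\varepsilon=\tilde O\Big(\frac{dT}{\eta M}+d^2\Big).$$
2. *With the second settlement, an honest agent is paid his regret in expectation, and*
$$\varepsilon^{\rm ad}=\tilde O\Big(\frac{dT}{\eta M}+\frac{T^2}{\eta^3}+d^2\Big).$$

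In part 2, the principal can recover the payment through a flat fee equal to the regret bound. This changes no incentives.

**Corollary 2.** *Let $T$ exceed a sufficiently large polynomial in $d$ and $M$.*

1. *For $\sqrt{dT/M}\le\rho\le\sqrt T$, the optimal value of $\varepsilon+G$ over lockstep mechanisms with $R=\tilde O(\rho)$ is $\tilde\Theta(dT/(M\rho))$. For $\rho=\sqrt{dT/M}$, the same holds over all mechanisms.*
2. *For fixed $d$, the optimal value of $\varepsilon^{\rm ad}$ over mechanisms with $R=\tilde O(\sqrt{T/M})$ is $\tilde\Theta(\sqrt T/M^{3/2})$.*

*Proof.* For part 1, combine Theorem 5 with Theorem 7 at $\eta=T/\rho$. For part 2, combine Theorem 6 and $G\le R$ with Theorem 7 at $\eta=\sqrt{MT}$. □

For fixed $d$, part 1 covers the whole range from the cooperative rate $\sqrt{T/M}$ to the single-agent rate $\sqrt T$.

## F. Missing Proofs from Section E

### F.1. Proof of Theorem 4

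**Part 1.** The agent keeps a private vector $b_t$, with $b_1=0$. We maintain the invariant
$$b_t\mid(\theta,\mathcal F_t)\sim\mathcal N(E_t\theta,E_t).$$
After observing $y_t$, he forms $f=b_t+x'_ty_t$. Conditionally, $f\sim\mathcal N(H\theta,H)$, where $H=E_{t+1}+x_tx_t^\top$.

Since $H\succeq x_tx_t^\top$, the vector $x_t$ lies in the range of $H$, and $x_t^\top H^+x_t\le1$. The agent draws a fresh $\xi\sim\mathcal N(0,1)$ and sets
$$\tilde y_t=x_t^\top H^+f+\sqrt{1-x_t^\top H^+x_t}\;\xi,\qquad b_{t+1}=f-x_t\tilde y_t.$$
Conditionally, $\tilde y_t\sim\mathcal N(\langle\theta,x_t\rangle,1)$ and $\operatorname{Cov}(f,\tilde y_t)=x_t$. Hence $b_{t+1}$ is independent of $\tilde y_t$ and has law $\mathcal N(E_{t+1}\theta,E_{t+1})$.

The peers' reports, the next action set and the next assignments are conditionally independent of $b_{t+1}$. So the invariant persists, and every report has its honest conditional law.

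**Part 2.** Let $m_t$ be the agent's posterior mean, and fix $v\in\mathbb Q^d$. Undetectability and Lemma 1 give, for every $\lambda$,
$$1=\mathbb E\,e^{\lambda v^\top(\theta-\hat\theta_t)-\lambda^2v^\top V_t^{-1}v/2}=\mathbb E\,e^{\lambda v^\top(m_t-\hat\theta_t)+\lambda^2v^\top(U_t^{-1}-V_t^{-1})v/2}.$$
Let $\lambda\to\infty$. Fatou's lemma forces $v^\top U_t^{-1}v\le v^\top V_t^{-1}v$ almost surely. As $v$ was arbitrary, $U_t\succeq V_t$. □

### F.2. Proof of Theorem 5 and Corollary 1

**Parameters.** For $\xi\sim\mathcal N(0,1)$, let $\alpha_0=\mathbb E(\xi/\sqrt2-1)_+\in(0,1)$, and let $\alpha=(\alpha_0/16)^2$. Let $g=G+d\log T$, or $g=t_0+d\log T$ in part 3. Put
$$L=\Big\lfloor\frac T{2d}\Big\rfloor,\qquad s=\frac{16\rho}{\alpha_0dL},\qquad\sigma^2=\frac{\alpha d}{16Mg}.$$
Then $g\ge d$, $T/4\le dL\le T/2$, and $MLs^2\ge2$.

Let $\omega=1$ in parts 1 and 3. In part 2, let $\omega=MLs^2/\alpha=O(M\rho^2/(dT))$. Set $n=\lceil16\omega g/d\rceil$, so that
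$$n\le17\omega g/d,\qquad n\sigma^2\ge\omega\alpha/M.$$
All three parts follow from
$$\varepsilon+68\omega g\ge\frac{\alpha d}{4Ms}.\tag{2}$$
Since $\varepsilon\ge0$, we may assume $68\omega g<\alpha d/(4Ms)$. This gives $Ms<\alpha/272$. Consequently
$$s\le1,\qquad Ms^2\le\frac\alpha8,\qquad 2n\le\frac{\alpha}{8Ms}\le\frac{\alpha}{8Ms^2}\le L.$$

**Environment.** There are $d$ early blocks, followed by $d$ late blocks.

- Early block $i$ has $2n$ steps with action set $\{\mathbf 0,(\sigma e_i,1)\}$.
- Late block $i$ has $L$ steps with action set $\{\mathbf 0,(se_i,s)\}$.

Any remaining steps have action set $\{\mathbf 0\}$. We call the non-null action the *offer*. Steps 1 and 2 below concern honest play.

**Step 1: few early offers are assigned.** Since $\sigma^2\le1/(16\log T)$, we have $\max_i\sigma\theta_i\le1/2$ with probability at least $1-1/T$.

Consider the environment in which the early blocks are followed only by $\{\mathbf 0\}$. On the above event it is easy, and each assigned offer has regret at least $1/2$. So the number $Y$ of early offers assigned to all agents satisfies
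$$\mathbb EY\le2MG+M\le2Mg.\tag{3}$$
In part 3, the early phase has length $2nd\in[32g,34g]$. Its expected regret is thus at most $g/2$, and again $\mathbb EY\le2Mg$.

The principal does not see the future, so the same bound holds in the full environment. In particular, $\sigma^2\mathbb EY\le\alpha d/8$.

**Step 2: most coordinates are explored.** The matrix $V_t$ is diagonal. Let $\tau_i$ be the first $t$ with $(V_{t+1})_{ii}>1+\alpha$, or $T+1$ if there is none. This is an $\mathcal F_t$-stopping time.

The posterior variance of $\theta_i$ at $\tau_i$ is at least $1/(1+\alpha)$, so $\mathbb E\hat\theta_{\tau_i,i}^2\le\alpha$. Let $\mu_i=\max_{t\le\tau_i}|\hat\theta_{t,i}|$. Doob's inequality gives
$$\mathbb E\mu_i\le2\sqrt\alpha=\alpha_0/8.$$

Suppose $\tau_i=T+1$. Then at most $\alpha/s^2\le ML/2$ assignments in late block $i$ are offers. The average regret in that block is therefore at least $\frac{Ls}2(\theta_i-1)_+$. The final posterior variance is at least $1/2$, so
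$$\mathbb E[(\theta_i-1)_+\mid\mathcal F_{T+1}]\ge\alpha_0-\mu_i.$$
Writing $p=\frac1d\sum_i\mathbb P(\tau_i=T+1)$, we obtain
$$\rho\ge\frac{dLs\alpha_0}2\Big(p-\frac18\Big)=8\rho\Big(p-\frac18\Big).$$
Thus $p\le1/4$.

**Step 3: the deviation.** Call a pair $(a,i)$ *stocked* if agent $a$ is assigned at most $n$ offers in early block $i$. Agent $a$ deviates as follows.

- He plays the offer at every early step.
- If $(a,i)$ is stocked, he *skips* every offer assigned to him in late block $i$ at a time $t<\tau_i$, playing $\mathbf 0$ instead.
- Otherwise he plays his assignment.

The late offers assigned to him in block $i$ before $\tau_i$ carry precision at most $\alpha/M$ in the lockstep case, and at most $Ls^2$ in general. In each case the bound equals $\omega\alpha/M\le n\sigma^2$. A stocked pair has early surplus at least $n\sigma^2$. Hence $E_t\succeq0$ throughout, and Theorem 4 makes the deviation undetectable.

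We can therefore evaluate all $M$ unilateral deviations on a single honest transcript.

**Step 4: the gain.** Let $Q_i$ be the number of skips in block $i$, summed over the $M$ deviations. Always $s^2Q_i\le\alpha$.

If $\tau_i\le T$, the precision assigned to coordinate $i$ before $\tau_i$ is at least $\alpha-Ms^2$. From these amounts we subtract the early precision, which totals $\sigma^2Y$. We also subtract the contribution of unstocked pairs. There are at most $Y/n$ of them, and each contributes at most $n\sigma^2$. Therefore
$$s^2\sum_i\mathbb EQ_i\ge(1-p)\alpha d-dMs^2-2\sigma^2\mathbb EY\ge\frac38\alpha d.$$

A skip at time $t$ is determined by $\mathcal F_t$. Its conditional expected gain is $s(1-\hat\theta_{t,i})\ge s(1-\mu_i)$. So the skips gain, in total, at least
$$s\sum_i\mathbb EQ_i-\frac\alpha s\sum_i\mathbb E\mu_i\ge\frac{\alpha d}{4s}.$$
The extra early plays cost each agent at most $2nd(1+\mathbb E|\theta_1|)\le68\omega g$. Averaging over the agents proves (2). □

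**Proof of Corollary 1.** LsHon has $\tilde O(d)$ rounds. Let $V$ be the design at the start of a round. Since $1+\operatorname{tr}A\le\det(I+A)$ for $A\succeq0$, the steps of the round other than the last satisfy $M\sum\|x_t\|^2_{V^{-1}}\le c_1$.

When the confidence sets hold, each such step has regret at most $2\beta\|x_t\|_{V^{-1}}$. Every step has regret at most $1+2\|\theta\|$. By Cauchy–Schwarz, the expected regret at every time $t$ is $\tilde O(d\sqrt{t/M}+d^{3/2})$.

Apply part 3 with $t_0=\tilde O(d^2)$ and $\rho=\tilde O(d\sqrt{T/M})$. The deviation needs only the assignments and the agent's own data. It is thus available under LsHon's sparse communication: the agent computes his reported estimate from the counterfeit observations. □

### F.3. Proof of Theorem 6

We use only the first coordinate, and treat $\theta$, $\hat\theta_t$ and $V_t$ as scalars. Put
$$L=\lfloor T/2\rfloor,\quad\sigma^2=\frac1{16Mg},\quad s^2=\frac1{ML},\quad A=\frac L{M^2g},\quad n=\Big\lfloor\frac A{160^2}\Big\rfloor,\quad k=n\sigma^2.$$
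For large $C$, we have $1\le n\le L/2$, $g\le L/32$ and $s^2\le1/32$. Also $k\le L/(M^3g^2)\le1$.

**Environment.** The first $L$ steps have action set $\{\mathbf 0,(\sigma,1)\}$. At each of the next $L$ steps with $|s\hat\theta_t|\le1/2$, the action set is
$$\{(s,\tfrac12+s\hat\theta_t),\ (-s,\tfrac12-s\hat\theta_t)\}.$$
These actions have rewards $\pm s(\theta-\hat\theta_t)-\frac12$. All other action sets are $\{\mathbf 0\}$.

As in (3), at most $2Mg$ early offers are assigned in expectation. Choose an agent who is assigned at most $2g$ of them in expectation. For each late step $t$, Markov's inequality shows that each of the following fails with probability at most $1/8$:

- this agent is assigned at most $L/2$ early offers;
- the total assigned early precision is at most 1;
- $|s\hat\theta_t|\le1/2$.

Their intersection $\mathcal G_t\in\mathcal F_t$ has probability at least $1/2$. On it, $V_t\le3$.

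**Deviation.** At the first $n$ early steps where he is assigned $\mathbf 0$, the agent plays the offer and reports fresh standard normal noise. This costs at most $2n$ in expectation.

If there are $n$ such steps, he obtains a private estimate $W=\theta+\mathcal N(0,1/k)$. At each late tie he then plays the action with the sign of $W-\hat\theta_t$. When this differs from his assignment, he negates his observation before reporting it. In all other cases he behaves honestly.

Given $\theta$ and his secret noise, every report has its honest conditional law. So the deviation is undetectable, and the secret noise is independent of ($\theta$, transcript).

**Gain.** Given $\mathcal F_t$, either assignment at a tie has expected reward $-1/2$. Whenever the agent uses $W$, his conditional gain is
$$s\,\mathbb E\big[(\theta-\hat\theta_t)\operatorname{sign}(W-\hat\theta_t)\mid\mathcal F_t\big]=s\sqrt{\frac{2k}{\pi V_t(V_t+k)}}.$$
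This is nonnegative, and at least $s\sqrt k/5$ on $\mathcal G_t$. His net gain is therefore at least
$$\frac{Ls\sqrt k}{10}-2n=\frac{\sqrt{An}}{40}-2n\ge2n\gtrsim\frac T{M^2g}.\qquad\square$$

### F.4. Proof of Theorem 7

**Regret.** Define
$$Z_t(\theta)=\max_{(x,c)\in\mathcal X_t}\frac{|\langle\theta-\hat\theta_t,x\rangle|}{\|x\|_{V_t^{-1}}},$$
with $0/0=0$. Under $\pi_t$, this is a maximum of at most $K$ absolute standard normals. So its second and fourth moments are $\tilde O(1)$.

Let $u^*=(x^*,c^*)$ be optimal for $\theta$, and let $q^*=\|x^*\|^2_{V_t^{-1}}$. By (1),
$$\Delta_t\le p_t(q_t-q^*)+Z_t\big(\sqrt{q^*}+\sqrt{q_t}\big)\le2p_tq_t+\frac{Z_t^2}{2\eta}.\tag{4}$$
Sum (4) over small steps using Lemmas 1 and 2. Large steps contribute at most $N(1+2\sqrt d)$ in expectation. This gives the bound on $R$.

On an easy instance, $\Delta_t\in\{0\}\cup[1/2,\infty)$. Hence
$$\Delta_t\le(2\Delta_t-\tfrac12)_+\le4p_tq_t+(Z_t^2/\eta-\tfrac12)_+\le4p_tq_t+\frac{Z_t^4}{2\eta^2}.$$
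Summing in the same way and using $\eta^2\ge T$ gives the bound on $G$.

**The potential.** Now let one agent use an arbitrary strategy. Define
$$\Phi_t=\|\theta-\hat\theta_t\|_{V_t}^2,\qquad\Psi_t=\Phi_t-d+\operatorname{tr}(V_t^{-1}E_t),\qquad\psi_t=\mathbb E[\Psi_t\mid\mathcal H_t].$$
Let $\nu_t=\mathcal N(m_t,U_t^{-1})$ be his posterior, and put $A_t=V_t^{-1/2}U_tV_t^{-1/2}$. Then
$$\psi_t=\|m_t-\hat\theta_t\|^2_{V_t}+\operatorname{tr}(A_t+A_t^{-1}-2I).$$
The trace is nonnegative, and $\log\det A_t\le\operatorname{tr}A_t-d$. It follows that
$$\psi_t\ge\|m_t-\hat\theta_t\|^2_{V_t},\qquad\psi_t\ge2\,\mathrm{KL}(\nu_t\|\pi_t).\tag{5}$$
Write $q'_t=\|x'_t\|^2_{V_t^{-1}}$.

**Lemma 4.** *For every strategy,*
$$\mathbb E[F_t\mid\mathcal H_t]\ge\mathbb E[\Psi_{t+1}-\Psi_t\mid\mathcal H_t]-(q'_t-q_t).$$
*For an honest agent, $\mathbb E[F_t\mid\mathcal H_t]=0$.*

*Proof.* Write $x=x_t$, $q=q_t$, $h=\langle\theta-\hat\theta_t,x\rangle$ and $\zeta=\tilde y_{a,t}-\langle\theta,x\rangle$. Let $\mathbb E'$ average over the peers' noise at step $t$ only. The mean of that noise has variance $1/(M-1)$, so
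$$\mathbb E'F_t=q(\zeta^2-1)-2\zeta h.$$
For an honest agent, $\zeta$ is an independent standard normal. This proves the second claim.

Let $\bar\zeta$ be the mean of all $M$ reports minus $\langle\theta,x\rangle$. Completing the square in the least-squares update gives
$$\Phi_{t+1}-\Phi_t=M\bar\zeta^2-\frac{M(h+\bar\zeta)^2}{1+Mq}.$$
Substituting $\mathbb E'[M\bar\zeta]=\zeta$ and $\mathbb E'[(M\bar\zeta)^2]=\zeta^2+M-1$ yields
$$\mathbb E'\big[F_t-(\Phi_{t+1}-\Phi_t)\big]=\frac M{1+Mq}\big[(h-q\zeta)^2-q(1+q)\big].\tag{6}$$

Condition on the agent's information at the moment he reports. Then $h-q\zeta$ is $(1+q)\langle\theta,x\rangle$ minus a known number. By Lemma 1, its second moment is at least $(1+q)^2x^\top\bar U^{-1}x$, where $\bar U=V_t+xx^\top+E_{t+1}$. With $v=V_t^{-1}x$,
$$(1+q)^2x^\top\bar U^{-1}x\ge2(1+q)x^\top v-v^\top\bar Uv=q(1+q)-v^\top E_{t+1}v.$$
By Sherman–Morrison, $V_t^{-1}-V_{t+1}^{-1}=\frac M{1+Mq}vv^\top$. So the expectation of (6) given $\mathcal H_t$ is at least $\operatorname{tr}((V_{t+1}^{-1}-V_t^{-1})E_{t+1})$.

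Adding $q'_t-q_t=\operatorname{tr}(V_t^{-1}(E_{t+1}-E_t))$ turns this into the increment of $\operatorname{tr}(V_t^{-1}E_t)$, as required. □

The weights $w_t$ and $\gamma_t$ are $\mathcal H_t$-measurable, and
$$\sum_tw_t(\Psi_{t+1}-\Psi_t)=w_T\Psi_{T+1}-w_0\Psi_1+\sum_t\gamma_t\Psi_t.$$
Since $\mathbb E\Psi_1=0$ and $\psi_{T+1}\ge0$, Lemma 4 gives
$$\mathbb E\sum_tw_tF_t\ge\mathbb E\sum_t\big[\gamma_t\psi_t-w_t(q'_t-q_t)\big].\tag{7}$$

**The gain from changing actions.** Let $g_t=\mathbb E[r_\theta(u'_t)-r_\theta(u_t)\mid\mathcal H_t]$. By (1) and (5),
$$g_t\le-p_t(q'_t-q_t)+\big(\sqrt{q_t}+\sqrt{q'_t}\big)\sqrt{\psi_t}.$$
Put $D_t=g_t+w_t(q'_t-q_t)-\gamma_t\psi_t/2$, and note that $p_t-w_t=1/\gamma+\gamma_t$. There are three cases.

- At a small step, the AM–GM inequality and $\gamma\le1$ give
$$D_t\le-(1/\gamma+\gamma)(q'_t-q_t)+(q_t+q'_t)/\gamma\le3q_t/\gamma.$$
- At a large step with $q'_t\ge q_t$, we have $D_t\le2\sqrt{\psi_t}-\psi_t/2\le2$.
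- At a large step with $q'_t<q_t$, we have $D_t\le g_t\le1+2\,\mathbb E[\|\theta\|\mid\mathcal H_t]$.

Combining these with (7) and Lemma 2,
$$\mathbb E\sum_t(g_t-w_tF_t)\le\frac{3NT}{\eta M}+2N(1+\sqrt d)-\frac12\,\mathbb E\sum_t\gamma_t\psi_t.\tag{8}$$
Under honest play, the left side is zero.

**Part 1.** The peers are honest, so $\mathbb E[\bar y_t-c_t]=\mathbb E\,r_\theta(u_t)$ under every deviation. The agent's expected utility is therefore
$$\bar r-\mathbb E\sum_t\max_{u\in\mathcal X_t}r_\theta(u)+\mathbb E\sum_t(g_t-w_tF_t).$$
In a fixed environment, the first two terms do not depend on his strategy. So (8) bounds $\varepsilon$. Under honest play, both parts of the penalty have mean zero.

**Part 2.** The agent's expected utility is
$$\mathbb E\sum_t(g_t-w_tF_t)+\mathbb E\sum_t\big(\mathbb E_{\pi_t}\Delta_t-\mathbb E_{\nu_t}\Delta_t\big).$$
Under honest play this is zero, so he is paid his regret in expectation. It remains to bound the second sum under a deviation.

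Let $u^\circ=(x^\circ,c^\circ)$ maximize $\hat r_t$. By (1), $\|x^\circ\|^2_{V_t^{-1}}\le q_t$. Decompose
$$\Delta_t=X+\big(r_\theta(u^\circ)-r_\theta(u_t)\big),\qquad X=r_\theta(u^*)-r_\theta(u^\circ)\ge0.$$
By (5), the means of the affine term under $\pi_t$ and $\nu_t$ differ by at most
$$2\sqrt{q_t\psi_t}\le\gamma_t\psi_t/4+4q_t/\gamma_t.$$

By (1) and the choice of $u^\circ$, we have $\hat r_t(u^*)-\hat r_t(u^\circ)\le-p_t(q^*-q_t)_+$. Also $\sqrt{q^*}\le\sqrt{q_t}+\sqrt{(q^*-q_t)_+}$. Hence
$$X\le Z_t\big(\sqrt{q^*}+\sqrt{q_t}\big)-p_t(q^*-q_t)_+\le2Z_t\sqrt{q_t}+\frac{Z_t^2}{4\eta},$$
and so $\mathbb E_{\pi_t}X^2=\tilde O(q_t+\eta^{-2})$.

Apply Lemma 3 with $\lambda=\gamma_t/2$, use (5), and add the affine term. This gives
$$\mathbb E_{\pi_t}\Delta_t-\mathbb E_{\nu_t}\Delta_t\le\frac{\gamma_t\psi_t}2+\frac{\tilde O(q_t+\eta^{-2})}{\gamma_t}.$$
The first term cancels the last term of (8). By Lemma 2 and $\gamma_t\ge\gamma$, the second term sums to
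$$\tilde O\Big(\frac{NT}{\eta M}+N+\frac{T^2}{\eta^3}\Big).$$
This proves the bound on $\varepsilon^{\rm ad}$. □

## G. Limitations

Our model uses a Gaussian prior, known costs and finite action sets, and requires incentives to hold in every environment. The lower bounds need not apply if the principal knows the distribution of future action sets or keeps assignments secret. Theorem 6 also needs adaptive action sets and public reports at every step, so the optimal slack for fixed environments remains open.

The trade-off in Corollary 2 is tight in $d$ when $d\le M$. The rate for the slack is tight only for fixed $d$. PricePen communicates at every step, and its realized transfers can be much larger than their means. Our results are theoretical, and we report no experiments.
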